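# Deciding Zero Packet Loss in an Input-Queueing Switch with Offsets Is PSPACE-Complete for Any Two Periods Greater Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-Sensitive Networking (TSN) often requires a switch to deliver each packet of a periodic flow before the next one arrives. Li, Deng and Han gave two sufficient conditions for an input-queueing switch to do so, and asked for one that is also necessary. We classify this problem for every finite set of allowed periods, with arbitrary offsets. If at most one allowed period exceeds one, zero packet loss is achievable exactly when every port has load at most one. In every other case the problem is PSPACE-complete, and some feasible $N\times N$ instances need repeating schedules of length $2^{\Omega(N)}$, although their hyperperiod is constant. For flows that all start together, we classify the period sets whose largest element is a multiple of the others: the load condition is exact if the periods form a divisibility chain, and the problem is NP-complete otherwise. A $4\times4$ instance with periods 2, 3 and 6 refutes the conjecture of Philp and Liu that the load condition always suffices.

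## I. Introduction

Control traffic in factories, cars and aircraft is mostly periodic, and a late packet is as harmful as a lost one. Before a TSN switch admits such a flow, it should know whether all deadlines can still be met. On one link this is easy: if deadlines equal periods, it is enough that the load be at most one [1]. In a crossbar, each packet needs an input and an output in the same slot, and no exact admission test is known.

Earlier work falls into three groups. First, some traffic patterns are well understood. Inukai [2] showed that the load condition suffices when all periods are equal, and Deng et al. [3] found the capacity region of frame-synchronized traffic. Philp and Liu [4] conjectured that the load condition suffices for arbitrary periods. Giles and Hajek [5] proved this for nested periods, and showed that load $1/4$ always suffices. We follow the account of [2], [4], [5] given in [6], and we know of no earlier resolution of the conjecture.

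Second, Li, Deng and Han [7] considered flows with arbitrary start times, or offsets. They gave two sufficient conditions, with the policies M-TDMA and M-EDF, and left open the problem of finding a necessary and sufficient one.

Finally, scheduling a finite set of packets with individually chosen windows is NP-hard [8]–[10]. Those reductions are free to place the windows. Periodic traffic offers no such freedom: the windows of a flow tile the time axis, and a fractional schedule exists whenever the load condition holds.

This paper shows exactly when the question of [7] has an efficiently checkable answer, unless P = PSPACE. Fix a finite set of allowed periods and let the switch size grow.

- **Arbitrary offsets (Theorem 1).** The load condition is exact if at most one allowed period exceeds one. Any two periods greater than one, even 2 and 4, make admission PSPACE-complete and can force exponentially long schedules.
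- **Zero offsets (Theorem 2).** Suppose that the largest allowed period is a multiple of all the others. Then the Philp–Liu conjecture holds for this set exactly when it is nested. In all other cases admission is NP-complete.

The main step is to make the traffic itself reserve prescribed slots at prescribed ports. After that, we use list edge-coloring gadgets in the style of Even, Itai and Shamir [8], together with a delay gadget, to simulate Orlin's periodic formulas [11].

We write $\mathbb Z_T$ for the residues modulo $T$. Detailed proofs are in the Appendix.

## II. The Switch Model and the Load Condition

We use the model of [7]. An $N\times N$ switch has at most one flow $f_{i,j}$ from input $i$ to output $j$, with integer period $T_{i,j}\ge1$ and integer offset $\mathsf{offset}_{i,j}\ge0$. An absent flow has period $\infty$. Cell $s=0,1,\dots$ of the flow must be sent in one slot of its *window*

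$$[\mathsf{offset}_{i,j}+sT_{i,j},\ \mathsf{offset}_{i,j}+(s+1)T_{i,j}).$$

Each port handles at most one cell per slot. An instance is *feasible* if some schedule loses no cell, and *synchronous* if all offsets are zero. Its *hyperperiod* $H$ is the least common multiple of the periods of its flows.

The *load* of a port is the sum of $1/T_{i,j}$ over its flows, and a port of load one is *full*. Counting cells shows that every feasible instance satisfies the *load condition*: all loads are at most one.

A *cyclic schedule* is a periodic zero-loss schedule on all of $\mathbb Z$, with windows for all $s\in\mathbb Z$. The *signal* of a flow is the set of slots in which it is served.

**Lemma 1.** *An instance with $m$ flows is feasible if and only if it has a cyclic schedule. In that case it has one of period at most $2^mH$. In a cyclic schedule, every full port is busy in every slot. Feasibility is decidable in polynomial space.*

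*Proof:* See Appendix A. ∎

We also use König's theorem: a bipartite multigraph of maximum degree at most $d$ splits into $d$ matchings.

## III. Two Dichotomies for Zero Packet Loss

### A. Cables

Our basic gadget imposes several offsets on one signal. Let $O\subseteq\mathbb Z_T$ be nonempty. Cutting the cycle $\mathbb Z_T$ just before each element of $O$ divides it into arcs, each of which repeats every $T$ slots. A set of slots is *$O$-regular* if, for one of these arcs, it consists of exactly one slot from each repetition of that arc.

**Lemma 2.** *Let $T\ge2$. An input and an output can be joined by a gadget of period-$T$ flows, with offsets in $O$ and with $O(T^2)$ new full ports, that has one flow at each of the two ends. In every cyclic schedule these two flows have the same signal, which is $O$-regular. Every periodic $O$-regular signal can be realized.*

*Proof:* See Appendix B. ∎

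We call this gadget a *$T$-cable* and treat it as a single edge. Unless stated otherwise, $O=\{0\}$. A cable with $O=\mathbb Z_T$ is *rigid*: its signal is a residue class modulo $T$. A cable is *loose* if one end is a private port, used by nothing else. Parallel cables respect the rule of one flow per port pair, because their inner ports are distinct.

### B. Flows with Arbitrary Offsets

**Theorem 1.** *Let $P$ be a finite set of positive integers. Consider instances with periods in $P$ and arbitrary offsets.*

1. *If $P$ has at most one element greater than one, an instance is feasible if and only if it satisfies the load condition.*
2. *Otherwise, feasibility is PSPACE-complete, even among instances that satisfy the load condition. Moreover, there is $\gamma=\gamma(P)>0$ such that, for all large $N$, some feasible $N\times N$ instance has no eventually periodic zero-loss schedule of period less than $2^{\gamma N}$.*

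*Proof:* We outline part 2 and give the full proof in Appendices C and D. From any two periods we build a *palette*, which supplies many rigid cables whose residues agree throughout the switch. Attaching these cables to a port leaves only chosen residues free there. Three residues are enough to enforce a Boolean formula in every round of $T$ slots. Cables with offset 1 then pass truth values from one round to the next. ∎

Thus, unless NP = PSPACE, neither feasibility nor infeasibility has short certificates in case 2. This excludes exact conditions that ask for a polynomial-size decomposition, as the second condition of [7] does. It also excludes exact conditions that forbid a polynomial-size, efficiently recognizable obstruction.

The bound on the period is unconditional. It is tight up to the value of $\gamma$, by Lemma 1, since a feasible instance has at most $N\max P$ flows. In particular, repeating a table of one hyperperiod, or of polynomially many hyperperiods, cannot serve all feasible traffic.

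### C. Synchronous Flows

Call $P$ *nested* if each of its elements divides all larger ones.

**Theorem 2.** *Let $P$ be a finite set of positive integers whose largest element is a multiple of all the others. Consider synchronous instances with periods in $P$.*

1. *(Giles and Hajek [5].) If $P$ is nested, an instance is feasible if and only if it satisfies the load condition.*
2. *Otherwise, some instances satisfy the load condition but are infeasible, and feasibility is NP-complete among instances that satisfy it.*

*Part 2 holds, more generally, for every finite $P$ that contains two periods, neither dividing the other, and a common multiple of the two.*

*Proof:* We outline part 2 and give the full proof in Appendix E. Let $a,b$ be the two periods and $L=\operatorname{lcm}(a,b)$. Fill a port with $a$-cables and $b$-cables until one slot in $L$ remains. The $a$-cables then reveal which $b$-window contains that slot, and the $b$-cables reveal which $a$-window contains it. The two pieces of information can be sent to different ports, which lets us encode hypergraph 2-coloring. ∎

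Taking $P$ to be the set of divisors of $H\ge2$ shows that *the load condition is exact for all synchronous traffic with hyperperiod dividing $H$ if and only if $H$ is a prime power.*

## IV. Examples

The following two instances satisfy the load condition and are infeasible. Both can be checked by hand.

**Example 1 (nested periods with offsets).** Let

$$\boldsymbol T=\begin{pmatrix}2&2&\infty\\4&4&2\\\infty&\infty&2\end{pmatrix},$$

with $\mathsf{offset}_{1,2}=\mathsf{offset}_{3,3}=1$ and all other offsets zero. In a cyclic schedule, the two flows of input 1 have complementary signals. Each therefore has exactly one slot in every pair of consecutive slots, so they occupy opposite parity classes. This confines $f_{2,1}$ and $f_{2,2}$ to opposite parity classes. The same argument at output 3 shows that $f_{2,3}$ occupies a whole parity class. It must then collide with $f_{2,1}$ or $f_{2,2}$.

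**Example 2 (the Philp–Liu conjecture fails).** Let all offsets be zero and

$$\boldsymbol T=\begin{pmatrix}2&6&\infty&3\\\infty&2&6&3\\6&\infty&2&3\\3&3&3&\infty\end{pmatrix}.$$

Every port is full, so it must be busy in all of slots $0,\dots,5$. In each half of this interval, every period-3 flow is served once. Hence, at each of the first three inputs and outputs, the period-2 and period-6 flows are served twice in total in each half.

These six flows form one cycle, so all three period-6 flows are served in the same half. In the other half, each period-2 flow is served twice. All three period-2 flows are therefore served in slot 2, or all three in slot 3. Output 4 is idle in that slot, a contradiction.

If a port pair may carry several flows, the failure persists with all loads strictly below one. Double all periods in Example 2. Join each of its eight ports $w$ to a new port $w'$ by flows of periods 3, 7 and 43, and give $w'$ a flow of period 2 to a private port. The sixteen ports $w,w'$ have load $1-1/1806$.

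Since $16\cdot12<1806$, a zero-loss schedule has an interval $[12k,12k+12)$ in which none of these ports is idle. There, $w$ serves an original flow exactly when $w'$ serves its period-2 flow, which is once in each pair of slots. Merging the pairs would schedule Example 2.

## V. Conclusion

With arbitrary offsets, exact admission control for zero packet loss is either a load test or PSPACE-complete, and a second period greater than one is all that separates the two cases. Synchronizing the flows restores the load test for nested periods. It fails again once two incomparable periods and a common multiple are allowed.

Theorem 2 does not cover every synchronous period set. In particular, we do not know whether the load condition suffices for synchronous flows with only two distinct periods.

## Appendix

### A. Proof of Lemma 1

Take a zero-loss schedule. The *state* at time $t$ is the set of flows whose current cell was sent before slot $t$. Among $2^m+1$ consecutive multiples of $H$ beyond all offsets, two have the same state. Repeat the segment between them in both directions. A window that crosses a joint is served before the joint exactly when its flow is in that state, and after the joint otherwise. The result is a cyclic schedule of period at most $2^mH$.

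Conversely, deleting the cells with $s<0$ from a cyclic schedule gives a zero-loss schedule.

In a cyclic schedule each flow has density exactly the inverse of its period. The idle slots of a full port thus form a periodic set of density zero, which is empty.

Finally, guess a state at time 0 and then one matching per slot. Store only the initial state, the current state and the time modulo $H$. Accept if the initial state recurs at a positive multiple of $H$ with no deadline missed. This uses polynomial space, and Savitch's theorem removes the nondeterminism. ∎

### B. Proof of Lemma 2

For each $o\in O$, take a block of $T$ new inputs and $T$ new outputs. Join all pairs in the block, except one pair $(u_o,v_o)$, by flows of period $T$ and offset $o$. Put the blocks in series, with one flow entering each $v_o$ and one flow leaving each $u_o$. The flow entering $v_o$ has offset $o$, and the last flow has the offset of the last block.

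All block ports are full. In each slot, the inner flows of a block occupy equally many inputs and outputs. So its entering flow is served exactly when its leaving flow is. This is the usual cut argument for edge colorings.

The common signal $X$ therefore has exactly one slot in every window of every offset in $O$. Comparing the windows that start at consecutive cuts shows that $X$ has equally many slots in all repetitions of any one arc. These numbers sum to one over the arcs, so $X$ is $O$-regular.

Conversely, let $X$ be periodic and $O$-regular. Split $K_{T,T}$ into $T$ perfect matchings. In each window of offset $o$, serve these matchings in block $o$, placing the one that contains $(u_o,v_o)$ at the slot of $X$. The entering and leaving flows take the place of that missing pair. ∎

### C. Construction of Palettes

Fix periods $2\le a<b$. Implied constants may depend on them.

A *terminal* is a rigid $T$-cable with one end not yet attached. Terminals that remain unused are made loose. A *$T$-palette of size $n$* is a network of $O(n)$ ports, with periods in $\{a,b\}$ and loads at most one. For each *name* $i\in\{0,\dots,T-1\}$, it has at least $n$ terminals to be attached to inputs and $n$ to be attached to outputs. We require two properties.

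- **(P1)** In every cyclic schedule there is a permutation $(r_0,\dots,r_{T-1})$ of $\mathbb Z_T$ such that all terminals named $i$ have residue $r_i$.
- **(P2)** Some cyclic schedule has $r_i=i$ for all $i$.

**Lemma 3.** *For some $T\in\{a,b\}$ with $T\ge3$, a $T$-palette of any size $n$ can be built in time polynomial in $n$.*

*Proof:* Case 1 gives a $b$-palette if $a\nmid b$. Case 2 gives an $a$-palette if $a\mid b$, which suffices for $a\ge3$. Case 3 gives a $b$-palette if $a=2$ and $b$ is even.

**Case 1: $a\nmid b$.** Let $g=\gcd(a,b)$, so that $2\le a/g<b/g$. For $o\in\mathbb Z_b$, a *probe at $o$* is a port with $a-1$ loose rigid $a$-cables and one $b$-cable with

$$O=\mathbb Z_b\setminus\{o+1,\dots,o+a-g\}.$$

The arcs of this cable are $\{o,\dots,o+a-g\}$ and singletons.

The rigid cables leave one class $r+a\mathbb Z$ free, and this class contains the signal $X$ of the $b$-cable. Since $a\nmid b$, $X$ is not a residue class modulo $b$. Hence $X$ has one slot in every interval $[o+kb,\ o+kb+a-g]$.

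As $k$ varies, the distance $(r-o-kb)\bmod a$ from $o+kb$ to the next free slot takes every value in $[0,a)$ that is congruent to $r-o$ modulo $g$. All these values must be at most $a-g$, so $r\equiv o\pmod g$. The residues of $X$ modulo $b$ are then exactly

$$R_o=\{o,\ o+g,\ \dots,\ o+a-g\}.$$

Conversely, each of the $a/g$ residues $r\equiv o\pmod g$ gives a schedule of the probe.

Fix a name $i$. The set $\mathbb Z_b\setminus\{i\}$ is a disjoint union of $g$ progressions of difference $g$, each of length at least $b/g-1\ge a/g$. Cover each progression by consecutive disjoint sets $R_o$. If a remainder is left, add one more set $R_o$ that ends where the progression ends. This set overlaps only its predecessor.

Attach the $b$-cables of the corresponding probes to one new port, together with a terminal. Every residue other than $i$ is used by some probe, so the terminal must have residue $i$.

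For (P2), give any two probes with overlapping sets different values of $r$, which is possible because $a/g\ge2$. All signals at the new port are then disjoint. This also shows that its load is at most one. Use a separate copy for each terminal, exchanging inputs and outputs as needed.

**Case 2: $a\mid b$.** For each name, take a path of $2n+2$ ports $w_1,w_2,\dots$ on alternating sides, joined by $b$-cables. Join each $w_j$ to a new port $w_j'$ by $a-1$ rigid $a$-cables, and give $w_j'$ a terminal of period $a$. The load of $w_j$ is at most $(a-1)/a+2/b\le1$.

The rigid cables leave one class modulo $a$ free at $w_j$, and the terminal at $w_j'$ carries that class. The $b$-cable between $w_j$ and $w_{j+1}$ is served in the free classes of both ports, so these classes coincide. Thus all terminals of one name agree.

Attach one terminal of each name to a common new port. This makes the residues of different names distinct, which proves (P1). For (P2), let the $b$-cables on path $i$ use residues $i$ and $i+a$ alternately.

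**Case 3: $a=2$ and $b=2m\ge4$.** Take a 2-palette of size $O(n)$ from Case 2. Let $E_0,E_1\subset\mathbb Z_b$ be the parity classes carried by its names 0 and 1. Pair the residues as $\{2k,2k+1\}$, and write $r^*$ for the partner of $r$.

For $\epsilon\in\{0,1\}$, a *copier of kind $\epsilon$* has inputs $u,u'$, outputs $v,v',z$, and the following cables:

- two 2-cables of offset 0, from $u$ to $z$ and from $u'$ to $z$;
- $m-1$ rigid $b$-cables from $u$ to $v$, and $m-1$ from $u'$ to $v'$;
- a 2-palette terminal named $1-\epsilon$ at $v$, and one named $\epsilon$ at $v'$;
- one extra rigid $b$-cable at each $w\in\{u,u',v,v'\}$, whose residue we denote by $\rho(w)$.

All five ports are full. The $b$-cables at $v$ fill $E_\epsilon$, and those at $v'$ fill $E_{1-\epsilon}$. We claim that

$$\rho(u)=r\in E_{1-\epsilon}\quad\Longrightarrow\quad \rho(v')=r,\qquad \rho(v)=\rho(u')=r^*.\tag{1}$$

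The 2-cable at $u$ takes one slot of each pair, so the $b$-cables at $u$ take one residue of each pair. Those going to $v$ therefore take $E_\epsilon\setminus\{r^*\}$, which gives $\rho(v)=r^*$. The 2-cable at $u$ takes the remaining residues

$$S=(E_{1-\epsilon}\setminus\{r\})\cup\{r^*\}.$$

The other 2-cable at $z$ takes the complement of $S$, so the $b$-cables at $u'$ take exactly $S$. Those going to $v'$ lie in $E_{1-\epsilon}$ and so take $E_{1-\epsilon}\setminus\{r\}$. This proves (1). Conversely, these assignments schedule the copier for every $r\in E_{1-\epsilon}$.

For name $i$, chain $n+1$ copiers of kind $\epsilon=i\bmod2$, using the extra cable at each $v'$ as the extra cable at the next $u$. The extra cable at the first $u$ goes to a new output that holds a 2-palette terminal named $\epsilon$, so its residue $r$ lies in $E_{1-\epsilon}$. The extra cable at the last $v'$ is loose.

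By (1), the extra cables at all ports $v$ and $u'$ have residue $r^*$. They are the terminals named $i$. As in Case 2, attach one terminal of each name to a common port to obtain (P1). For (P2), use (P2) for the 2-palette and take $r=i^*$. ∎

### D. Proof of Theorem 1

**Part 1.** Under the load condition, a flow of period one shares no port with another flow. The remaining flows have a common period $T$ and form a bipartite graph of degree at most $T$. Split it into $T$ matchings and serve them in rotation. Every window contains each matching once.

**Part 2.** Membership in PSPACE is in Lemma 1. Let $\varphi(x,x')$ be a 3-CNF formula in two equally long vectors of variables. A *run* is a sequence $(\xi_k)_{k\in\mathbb Z}$ with $\varphi(\xi_k,\xi_{k+1})$ true for all $k$. If a run exists, a periodic one exists.

Deciding whether a run exists is PSPACE-complete [11]. To recall why, let $\xi$ encode a configuration of a deterministic polynomial-space machine, a step counter and auxiliary gate variables. Acceptance restarts the machine and resets the counter. Rejection and counter overflow have no successor. A run then exists exactly when the machine accepts.

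Add a new variable $x_0$ and clauses stating $x_0'\ne x_0$. This does not affect whether a run exists. We allow repeated literals, so every clause has exactly three.

Choose $2\le a<b$ in $P$, and take a $T$-palette of size $O(|\varphi|)$ from Lemma 3. *Round $k$* is the interval $[kT,(k+1)T)$, and its *color $i$* is the slot $kT+r_i$. To give a port the *list* $\Lambda\subseteq\{0,1,2\}$, attach one terminal of each name outside $\Lambda$. By (P1), exactly the colors in $\Lambda$ remain free there.

Every port below has list $\{0,1,2\}$ unless stated otherwise, and has at most as many further cables as colors in its list. So the load condition holds. These cables have period $T$. Except in the delays, they have offset 0, so each takes one color in each round.

*Links.* A *link of type $i\in\mathbb Z_3$* is a path whose inner ports have list $\{i+1,i-1\}$. It has three cables if its ends are on opposite sides, and two otherwise. Its cables alternate between the two colors. An end has sign $+$ if it uses color $i+1$, and sign $-$ otherwise. The two ends have equal signs if they are on opposite sides, and opposite signs if they are on the same side.

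If three links of different types meet at a port, their colors there are distinct exactly when their three signs are equal. Call this common value the sign of the port.

*Variables.* For each variable in $x$ and in $x'$, take a path of ports $w_1,w_2,\dots$, joining $w_j$ to $w_{j+1}$ by a link of type $j\bmod3$. Their sides follow the repeating pattern input, output, output, input. Give each port further links so that it has all three types. These further links are *taps*, and unused taps end in private ports.

In each round, the sign $s$ of $w_1$ can be chosen freely, and it forces the signs $s,s,-s,-s,\dots$ along the path. The variable is true in that round if $s=+$.

Any twelve consecutive ports offer every combination of side, relative sign and tap type. Hence, for any literal $\ell$ and distinct colors $i,j\in\{0,1,2\}$, we can lead a tap to any given port so that it uses color $i$ there when $\ell$ is true, and color $j$ when $\ell$ is false. Denote this tap by $\langle\ell;i,j\rangle$. Twelve path ports per use are enough.

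*Clauses.* For a clause $\ell_1\vee\ell_2\vee\ell_3$, join a new input by cables to three new outputs. These receive the taps $\langle\ell_1;1,0\rangle$, $\langle\ell_2;2,0\rangle$ and $\langle\ell_3;2,0\rangle$, respectively.

The cable of a false literal may use colors $\{1,2\}$. That of a true literal may use $\{0,2\}$ for $\ell_1$, and $\{0,1\}$ for $\ell_2$ or $\ell_3$. Three two-element sets have distinct representatives unless they are all equal. Here they are all equal exactly when all three literals are false. So the gadget enforces precisely the clause, in every round.

*Delays.* For literals $\ell,\ell'$, take a new input with the tap $\langle\ell;1,2\rangle$ and a new output with the tap $\langle\ell';2,0\rangle$. Join them by a link of type 2 whose three cables have offset 1.

Each window of this link contains one slot of color 1 and one of color 0, and both end cables use the same one. If the slot of color 1 is in round $k$, the slot of color 0 is in round $k+d$, where

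$$d=\begin{cases}1,&r_0=0,\\-1,&r_1=0,\\0,&\text{otherwise.}\end{cases}$$

The first slot is blocked exactly when $\ell$ is true in round $k$. The second is blocked exactly when $\ell'$ is false in round $k+d$. So the gadget enforces precisely the implications $\ell(k)\Rightarrow\ell'(k+d)$.

For every $i$, install delays for $(\ell,\ell')=(x_i',x_i)$ and for $(\ell,\ell')=(\neg x_i',\neg x_i)$. Together they enforce

$$x'(k)=x(k+d)\qquad\text{for all }k.\tag{2}$$

The value of $d$ is the same in all delays, by (P1).

*Correctness.* A cyclic schedule gives assignments that satisfy $\varphi(x(k),x'(k))$ and (2) for all $k$. The clauses for $x_0$ exclude $d=0$. Hence $\xi_k=x(dk)$ is a run.

Conversely, take a periodic run. Schedule the palette by (P2), so that $d=1$, and set $x(k)=\xi_k$ and $x'(k)=\xi_{k+1}$. Every gadget can then be scheduled periodically, so the instance is feasible. It has $O(|\varphi|)$ ports and is built in polynomial time. This proves PSPACE-hardness.

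*Long schedules.* Let $\varphi$ state that an $n$-bit counter increases by one modulo $2^n$. With carry variables, this needs $O(n)$ clauses, so the resulting instance is feasible and has $O(n)$ ports.

An eventually periodic zero-loss schedule of period $\pi$ extends to a cyclic schedule of period $\pi$. That schedule is invariant under a shift by $\pi$ rounds, so its run has period $\pi$. Hence $\pi\ge2^n$. Padding with unused ports gives the claim for all large $N$. ∎

### E. Proof of Theorem 2

**Part 1.** We include the short argument, allowing parallel flows. One period is handled by König's theorem. Otherwise, let $T$ and $mT$ be the two largest periods.

Split the flows of period $mT$ into $m$ classes, so that a port with $d$ such flows has at most $\lceil d/m\rceil$ in each class. To do so, divide each port into vertices of degree at most $m$ and apply König's theorem. In the $h$-th subwindow of length $T$, treat class $h$ as flows of period $T$. The load of the other flows is a multiple of $1/T$, so all loads stay at most one. Now use induction in each subwindow.

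**Part 2.** Membership in NP is clear, because a schedule for one hyperperiod is a certificate. Let $a<b$ be periods in $P$ with $a\nmid b$, and let $c\in P$ be a common multiple. Put

$$L=\operatorname{lcm}(a,b),\qquad A=L/a,\qquad B=L/b.$$

Then $A>B\ge2$, $\gcd(A,B)=1$ and $AB\mid L$. The interval $[0,L)$ consists of $A$ *$a$-windows*, and also of $B$ *$b$-windows*. Number each kind from 1.

**Step 1: an auxiliary problem.** In this problem, $a$-variables take $a$-windows as values, and $b$-variables take $b$-windows. There are two kinds of constraints:

- a given $a$-variable *meets* a given $b$-variable, meaning that their windows intersect;
- $A$ given $a$-variables, or $B$ given $b$-variables, are *all different*.

Each variable is in at most one all-different constraint. We show that this problem is NP-hard by reduction from 2-coloring of 3-uniform hypergraphs [12].

Let $k=\lceil b/a\rceil$. Then $2\le k<A$, since $ka<a+b<L$. The $a$-windows $1,\dots,k-1$ meet only $b$-window 1. Window $k$ meets $b$-windows 1 and 2. Later windows miss $b$-window 1, and window $k+1$ meets $b$-window 2.

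Take all-different $b$-variables $w_1,\dots,w_B$. For $j<B$, take an $a$-variable $u_j$ that meets $w_j$ and $w_{j+1}$. An $a$-window meets at most two $b$-windows, and these are consecutive. So the values of the $w_j$ are in increasing or decreasing order. Reversing $[0,L)$ preserves all constraints, so we may assume $w_j=j$. Then $u_j$ must be the window that straddles time $jb$, and in particular $u_1=k$.

For each hypergraph vertex, take a $b$-variable that meets $u_1$. Its value is 1 or 2.

For each hyperedge $\{x,y,z\}$, take new all-different $a$-variables $v_1,\dots,v_A$. Let $v_{k-1},v_k,v_{k+1}$ meet $x,y,z$, respectively. Let every other $v_i$ meet $w_j$, where $j$ is the $b$-window containing the last slot of $a$-window $i$. There are three possibilities.

- If $x=y=z=1$, then $k+1$ of the $v_i$ must meet $b$-window 1. Only $k$ windows do so.
- If $x=y=z=2$, then only $k-2$ of the $v_i$ can take the windows $1,\dots,k-1$. But all $A$ windows must be taken.
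- Otherwise, among $v_{k-1},v_k,v_{k+1}$, give window $k-1$ to one whose vertex has value 1, window $k+1$ to one whose vertex has value 2, and window $k$ to the third. Set $v_i=i$ for the rest.

So the constraints are satisfiable exactly when the hypergraph is 2-colorable.

**Step 2: the switch.** Choose $1\le p<B$ with $pA\equiv-1\pmod B$, and put $q=(L-1-pA)/B$. Then $q$ is a positive integer, $p<a$, and

$$\frac pa+\frac qb+\frac1L=1.\tag{3}$$

An *$a$-bundle* is a set of $p$ parallel $a$-cables, and a *$b$-bundle* is a set of $q$ parallel $b$-cables. A *token* is a set of $c/L$ parallel $c$-cables. All offsets are zero. We use three kinds of full ports:

- a *junction* has one token, one $a$-bundle and one $b$-bundle;
- an *$a$-sorter* has $A$ tokens and $a-1$ loose $a$-cables;
- a *$b$-sorter* has $B$ tokens and $b-1$ loose $b$-cables.

For each meeting constraint, create a token between two new junctions. It belongs to both variables of that constraint. For each all-different constraint, create an output sorter of the matching kind. Give each of its variables one token, from a new input junction to that sorter.

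List the tokens of each variable, with its sorter token last. For an $a$-variable, let the output junction of each token share its $b$-bundle with the input junction of the next token. For a $b$-variable, do the same with $a$-bundles. Every unshared bundle ends at a private port. The instance has polynomial size and satisfies the load condition.

**Step 3: a schedule gives a solution.** Take a cyclic schedule. By (3), the token at a junction is served exactly once in $[0,L)$.

In each $a$-window, the token and the $b$-bundle of a junction together use $a-p$ slots. So two junctions that share a $b$-bundle serve their tokens in the same $a$-window. Likewise, two junctions that share an $a$-bundle serve their tokens in the same $b$-window.

Give each variable the window that contains its tokens. A common token shows that two variables meet. An $a$-sorter has exactly one slot for its tokens in each $a$-window, and a $b$-sorter has exactly one in each $b$-window. So the all-different constraints hold too.

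**Step 4: a solution gives a schedule.** An *atom* is a nonempty intersection of an $a$-window and a $b$-window. Put the token of each meeting constraint in the atom of its two variables. Put each sorter token in any atom inside the window of its variable.

Consider a junction and an atom endpoint $t$. Let $I(t)=1$ if the token's atom lies before $t$, and $I(t)=0$ otherwise. We prescribe that the $a$-bundle and the $b$-bundle send $\alpha(t)$ and $\beta(t)$ cells before $t$, where

$$\begin{aligned}\alpha(t)&=pt/a,&\beta(t)&=t-\alpha(t)-I(t)&&\text{if }a\mid t,\\ \beta(t)&=qt/b,&\alpha(t)&=t-\beta(t)-I(t)&&\text{if }b\mid t.\end{aligned}$$

The two rules agree at $0$ and $L$. The function $\alpha$ depends only on the token's $b$-window, and $\beta$ only on its $a$-window. So a shared bundle gets the same prescription from both ends.

We check that $\alpha$ and $\beta$ are nondecreasing. By (3), each of $\alpha(t)-pt/a$ and $\beta(t)-qt/b$ equals $0$ or $t/L-I(t)$, and so has absolute value less than one.

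Every atom has an endpoint divisible by $a$. The increment of $\alpha$ over the atom is therefore an integer greater than $-1$. The same argument applies to $\beta$ if an endpoint is divisible by $b$. Otherwise the atom is a whole $a$-window, and the increment of $\beta$ is at least $a-p-1\ge0$.

Thus each junction has exactly as many cells in an atom as the atom has slots. Each bundle has one cell per cable in each of its windows. At a sorter, each window of the sorter's kind holds one token, and we give its remaining capacity to the loose cables, atom by atom. A private port receives no more cells than the port at the other end.

König's theorem now schedules each atom. Repeat this schedule $c/L$ times, using a different cable of each token each time, and apply Lemma 2 inside the cables. The result is a zero-loss schedule of period $c$.

This proves NP-hardness. Applying the reduction to a hypergraph that is not 2-colorable gives an infeasible instance that satisfies the load condition. ∎
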